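# Which constraints reconcile two criteria in rating alternatives through random pairwise comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the problem of rating $n$ alternatives from two pairwise comparison matrices by log-Chebyshev approximation under constraints on the ratings. Its Pareto frontier is known to be either a single point or a curve. We ask which constraints make a single point likely when the comparisons carry independent errors with a power tail. The answer depends on one number, the mutual information $I$ of the Kleene star of the constraint matrix. As $n$ grows, the probability of a single point tends to zero if and only if $I\to\infty$. In this case we find the limit equation of the frontier, in which an ordinary Perron root replaces the tropical spectral radius. For order constraints, the probability tends to one if and only if $I\to0$. For example, a prescribed shortlist reconciles the criteria with high probability once its length and that of its complement are much larger than $\log n$, whereas a prescribed complete ranking does not.

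## 1. Introduction

This paper deals with the effect of prior constraints on the conflict between two criteria in rating alternatives from pairwise comparisons. The classical rating methods use the principal eigenvector [17] or geometric means [5]. Approximation in the log-Chebyshev sense leads instead to problems of tropical algebra [7], which can often be solved completely.

For two criteria, Krivulin described all Pareto-optimal solutions, first without constraints [9] and then under constraints on the ratios of ratings [10]. The main theorem of [10] has two cases. Either one vector of ratings is best for both criteria, and the Pareto frontier is a point, or the frontier is a curve. In the closing example of that paper, one order constraint turns a curve into a point. Later work treats box constraints [11], more criteria [12, 13] and pseudolinear objectives [8]. These results solve individual instances, and leave open which systems of constraints tend to remove the conflict.

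We answer this question for comparisons with independent errors that have a power tail. Suppose that the constraints form a partial order with $N$ pairs $i\succeq j$, including those with $i=j$. Choose one such pair uniformly, and let $I$ be the mutual information between its two members. We prove that the probability of a one-point frontier tends to $0$ exactly when $I\to\infty$, and to $1$ exactly when $I\to0$. The first equivalence holds for all constraints admitted in [10].

The proof rests on an asymptotic formula for the tropical spectral radius of the product of a random matrix and an arbitrary fixed matrix with $I\to\infty$. The closest probabilistic results that we know concern identically distributed weights and no constraints. Mathieu and Wilson [15], and then Ding, Sun and Wilson [6], studied the minimum mean cycle in a randomly weighted complete graph. Our second moment argument follows [15] in counting cycles with confined partial weights and sorting pairs of cycles by their common paths. Brunet and Derrida [1] found the growth rate $\log n+\log\log n+o(1)$ for max-plus products of independent Gumbel matrices (see also [3]). The same expression appears in the simplest case of our formula. Mutual information also arises from random maximization in the functional representation lemma of Li and El Gamal [14], which we do not use.

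The new step is to confine the partial weights to a separate interval for each constraint. The logarithmic length of this interval is the pointwise mutual information of the constraint.

Section 2 formulates the problem, and Section 3 collects auxiliary facts. Section 4 evaluates the spectral radius, and Section 5 proves the main theorem. Examples are given in Section 6 and concluding remarks in Section 7.

## 2. Constrained Bi-Criteria Problem With Random Comparisons

### 2.1. Ratings Under Two Criteria

We write $\oplus$ for the maximum and $\otimes$ for the max-times product of matrices. Juxtaposition means the ordinary product. The tropical spectral radius (the largest geometric mean of a cycle) is denoted by $\lambda$, the Perron root by $\rho$, and the sum of the entries of a non-negative matrix by $|\cdot|$.

Let $A=(a_{ij})$ and $B=(b_{ij})$ be positive matrices of order $n$ that are reciprocal, that is, $a_{ji}=1/a_{ij}$ and $b_{ji}=1/b_{ij}$. Let $C$ be a non-negative matrix with $\lambda(C)\le1$. The problem of [10] is to find positive vectors $x$ that

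$$
\text{minimize}\ \Big(\max_{i,j}\frac{a_{ij}x_j}{x_i},\ \max_{i,j}\frac{b_{ij}x_j}{x_i}\Big)\qquad\text{subject to}\ C\otimes x\le x. \tag{1}
$$

If all entries of $C$ are $0$ or $1$, we speak of *order constraints*.

A point $(\alpha,\beta)$ is *attainable* if some feasible $x$ has objective values at most $\alpha$ and $\beta$. Let $\alpha_0$ and $\beta_0$ be the separate minima of the objectives, written $\lambda\oplus\sigma$ and $\mu\oplus\theta$ in [10]. The frontier is a single point exactly when $(\alpha_0,\beta_0)$ is attainable. We denote this event by $\mathcal S$.

### 2.2. Errors of Judgment

Let $\bar A$ and $\bar B$ be reciprocal matrices, not necessarily consistent, with entries in a fixed interval $[1/d,d]$. The observed comparisons are

$$
a_{ij}=\bar a_{ij}\xi_{ij},\qquad b_{ij}=\bar b_{ij}\xi'_{ij}.
$$

The errors $\xi_{ij},\xi'_{ij}$ with $i<j$ are independent copies of a variable $\xi$, and the others are determined by reciprocity. We assume that $\log\xi$ has an even positive density whose logarithm is Lipschitz, and that, for some $\kappa,\gamma>0$,

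$$
\mathsf P(\xi>t)\sim\kappa t^{-\gamma},\qquad t\to\infty .
$$

An example is the logistic law for $\log\xi$, which underlies the Bradley–Terry–Luce model [18].

Raising all entries of $A,B,C,x$ to the power $\gamma$ gives an equivalent problem with tail exponent $1$, and does not change order constraints. **We therefore assume $\gamma=1$.**

The matrices $\bar A,\bar B,C$ are deterministic and may depend on $n$ arbitrarily. Limits are taken as $n\to\infty$, possibly along a subsequence. "With high probability" means with probability tending to one. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $n$.

### 2.3. Information of Constraints

For a nonzero non-negative matrix $K=(k_{ij})$, let $r_i$ and $c_j$ be its row and column sums, and put

$$
N=|K|,\qquad \Lambda_{ij}=\log\frac{Nk_{ij}}{r_ic_j},\qquad I=\frac1N\sum_{i,j}k_{ij}\Lambda_{ij},\qquad Q=(k_{ij}\Lambda_{ij}^+),\qquad J=|Q|.
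$$

Here $t^+=\max(t,0)$, and terms with $k_{ij}=0$ are zero. Thus $I\ge0$ is the mutual information of the probability distribution $K/N$. For a matrix $K_1$, the corresponding quantities are written $N_1$ and $I_1$, and are zero if $K_1=0$.

In problem (1), we take for $K$ the Kleene star $C^*=C^{\otimes0}\oplus\cdots\oplus C^{\otimes(n-1)}$. For order constraints, this is the indicator of the reflexive and transitive relation that they generate.

## 3. Preliminary Definitions and Results

### 3.1. Cycles and Attainable Points

Given matrices $M$ and $K$, a *cycle* of length $\ell$ is a cyclic sequence of pairs $(i_1,j_1),\dots,(i_\ell,j_\ell)$. Its *links* are the positions $(j_t,i_{t+1})$, and its *weight* is $\prod_t k_{i_tj_t}m_{j_ti_{t+1}}$. The radius $\lambda(M\otimes K)$ is the maximum of the $\ell$th root of the weight over all cycles. It is attained on a cycle with distinct $j_t$.

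**Lemma 1.** *A point $(\alpha,\beta)$ is attainable if and only if $\lambda((\alpha^{-1}A\oplus\beta^{-1}B)\otimes C^*)\le1$. Moreover, $\alpha_0=\lambda(A\otimes C^*)$ and $\beta_0=\lambda(B\otimes C^*)$.*

*Proof.* An inequality $P\otimes u\le u$ has a positive solution if and only if $\lambda(P)\le1$ (see [2, 10]). If $M\otimes x\le x$ and $C\otimes x\le x$, then $M\otimes C^*\otimes x\le x$. Conversely, if $M\otimes C^*\otimes u\le u$, then $x=C^*\otimes u\ge u$ satisfies both inequalities. Take $M=\alpha^{-1}A\oplus\beta^{-1}B$, and then each summand alone. ∎

### 3.2. Perron Roots

Below, $S$ always denotes a matrix with entries in $[1/D,D]$ for a constant $D$.

**Lemma 2.** *Let $R\ge0$ and $\rho=\rho(SR)$. Then $|R|/D\le\rho\le D|R|$. For $p\ge0$, the row sums of $(SR)^p$ are at most $D^2\rho^p$, and the entries of $(SR)^pS$ lie in $[D^{-3}\rho^p,D^3\rho^p]$. If $0\le R'\le R$, then $\rho(SR')\ge\rho-D^3|R-R'|$.*

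*Proof.* The first bounds hold for every row sum of $SR$, and hence for $\rho$. Suppose $R\ne0$. A non-negative eigenvector $v=SRv/\rho$ can be scaled to have entries in $[1,D^2]$. Then $\mathbf 1\le v$, and each column of $S$ lies between $D^{-3}v$ and $Dv$. Applying $(SR)^p$ gives the bounds on powers. Finally, $SR'v\ge(\rho-D^3|R-R'|)v$. ∎

### 3.3. Inequalities for Information

For a zero-one matrix $K$, let $\Delta$ be the number of quadruples $(i,j,i',j')$ with $k_{ij}=k_{i'j'}=1$ and $k_{i'j}=0$. A *rectangle* is the product of a set of rows and a set of columns.

**Lemma 3.** *The following statements hold.*

1. *$NI\le J\le N(I+1)$.*
2. *If $K=K_1+K_2$, then $NI$ differs from $N_1I_1+N_2I_2$ by at most $Nh(N_1/N)$, where $h$ is the binary entropy.*
3. *If $K$ has unit diagonal and $I$ is bounded, then $n=o(N)$.*
4. *Let $K$ be a zero-one matrix. Then $\Delta\le3\sqrt I\,N^2$. If $\Delta=o(N^2)$, then $K$ differs in $o(N)$ entries from the indicator $K_0$ of a rectangle, and the part $K_1$ of $K$ outside this rectangle satisfies $N_1I_1=NI+o(N)$.*

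*Proof.* Statement 1 follows from $0\le k_{ij}(\Lambda_{ij}^+-\Lambda_{ij})\le r_ic_j/N$.

For statement 2, let $(X,Y)$ have law $K/N$, and let $E$ indicate the summand from which it is drawn. The chain rule [4] gives $I(X;Y)-I(X;Y|E)=I(X;E)-I(X;E|Y)$. Both terms on the right lie in $[0,h(N_1/N)]$.

For statement 3, concavity of the logarithm gives $J\ge\sum_i\Lambda_{ii}\ge n\log(n^2/N)$. Hence $J/N\to\infty$ along any subsequence on which $N=O(n)$.

For statement 4, let $\Sigma$ be the sum of $|k_{ij}k_{i'j'}-k_{ij'}k_{i'j}|$ over all quadruples. By symmetry, $2\Delta\le\Sigma\le4\Delta$. Pinsker's inequality [4] states that $\sum|k_{ij}-r_ic_j/N|\le\sqrt{2I}\,N$. Comparing both products in $\Sigma$ with $r_ic_jr_{i'}c_{j'}/N^2$, we obtain $\Sigma\le4\sqrt{2I}\,N^2$.

Next, averaging over the $N$ pairs $(i',j')$ of $K$ gives one for which $K_0=(k_{ij'}k_{i'j})_{i,j}$ differs from $K$ in at most $4\Delta/N$ entries. If $\Delta=o(N^2)$, the information of $K-K_1$ is at most $\log(|K_0|/|K-K_1|)=o(1)$, and statement 2 completes the proof. ∎

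### 3.4. Dominated Random Matrices

A random matrix is *$S$-dominated above $z_0$* if, for any distinct positions $(i_1,j_1),\dots,(i_p,j_p)$, the joint law of its entries there, restricted to $[z_0,\infty)^p$, is at most $\prod_t s_{i_tj_t}z_t^{-2}\,dz_t$. We compare $A$ and $B$ with two such matrices.

The first comparison is rough. Take independent copies $\zeta_{ij}$ of $\max(\xi,1/\xi)$ for all $i,j$. For $i<j$, we can generate $\xi_{ij}$ by choosing between $\zeta_{ij}$ and $1/\zeta_{ji}$ with a fair coin. Then $\xi_{ij}\le\zeta_{ij}$ for all $i,j$. Treating $\xi'$ likewise, we may assume that

$$
A\oplus B\le Z,\qquad \mathsf P(z_{ij}>t)=\kappa_0/t\quad(t\ge\kappa_0), \tag{2}
$$

where the entries of $Z$ are independent and $\kappa_0\ge1$ is a constant. If $Z'$ is an independent copy of $Z$, then $Z\oplus Z'$ is dominated above every $z_0>0$, with $s_{ij}=2\kappa_0$.

The second comparison is sharp. Fix $u,v\ge0$, not both zero, and put

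$$
M=uA\oplus vB,\qquad S=\kappa(u\bar A+v\bar B).
$$

For $i\ne j$, let $U_{ij}$ and $V_{ij}$ be the values of the function $t\mapsto\mathsf P(\xi>t)$ at $\xi_{ij}$ and $\xi'_{ij}$. They are uniform on $(0,1)$, with $U_{ji}=1-U_{ij}$ and $V_{ji}=1-V_{ij}$. Define $\hat M$ by

$$
\hat m_{ij}=\kappa\max(u\bar a_{ij}/U_{ij},\ v\bar b_{ij}/V_{ij}),\qquad \hat m_{ii}=0.
$$

By the tail assumption, for each $\varepsilon>0$ there is a constant $t_0$ such that

$$
m_{ij}\le\max(t_0,(1+\varepsilon)\hat m_{ij}),\qquad \hat m_{ij}\le\max(t_0,(1+\varepsilon)m_{ij}). \tag{3}
$$

The matrix $\hat M$ is $S$-dominated above $3D$. To see this, sum over the choices of the term that attains each maximum. The uniform variable in such a term is at most $1/3$. Hence no choice uses both $U_{ij}$ and $U_{ji}$, or both $V_{ij}$ and $V_{ji}$, and the variables used are independent. For one off-diagonal entry and $z'>z\ge3D$, we also have

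$$
\mathsf P(z\le\hat m_{ij}<z')\ge(1-D/z)\,s_{ij}\,(1/z-1/z'). \tag{4}
$$

## 4. Spectral Radius of a Random Tropical Product

In this section, $K$ is any nonzero non-negative matrix. We begin with an upper bound that holds for every $n$.

**Lemma 4.** *If $T>\rho(SQ)$ and a random matrix $M$ is $S$-dominated above $T/N$, then*

$$
\mathsf P\big(\lambda(M\otimes K)\ge T\big)\le\frac{2D^3N}{T-\rho(SQ)}.
$$

*Proof.* Take a cycle with distinct $j_t$ and weight at least $T^\ell$. Write $j_0=j_\ell$, and put

$$
y_0=c_{j_0},\qquad x_t=y_{t-1}m_{j_{t-1}i_t}/T,\qquad y_t=x_tk_{i_tj_t}.
$$

The numbers $y_t/c_{j_t}$ are the partial products of $\ell$ factors whose full product is at least $1$. After restarting the cycle where the partial product is least, we have $y_t\ge c_{j_t}$ for all $t$.

Let $p$ be the first $t$ with $x_t>N/r_{i_t}$, and let $p=\ell$ if there is none. Then

$$
\frac{c_{j_t}}{k_{i_tj_t}}\le x_t\le\frac N{r_{i_t}}\quad(1\le t<p),\qquad x_p\ge\min\Big(\frac N{r_{i_p}},\frac{c_{j_0}}{k_{i_pj_0}}\Big). \tag{5}
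$$

We bound the expected number of sequences $j_0,i_1,j_1,\dots,j_{p-1},i_p$ with distinct $j_t$ that satisfy (5).

These inequalities imply $x_t\ge1$ and $y_{t-1}\le N$ for $t\le p$. Thus the $p$ distinct entries of $M$ involved are at least $T/N$. By domination, the law of $(x_1,\dots,x_p)$ on the region (5) is at most

$$
\prod_{t=1}^p\frac{s_{j_{t-1}i_t}\,y_{t-1}}{Tx_t^2}\,dx_t .
$$

Integrating the last factor and summing over $i_p$ gives at most

$$
\frac{Dy_{p-1}}T\sum_i\Big(\frac{r_i}N+\frac{k_{ij_0}}{c_{j_0}}\Big)=\frac{2Dy_{p-1}}T.
$$

The measure that remains is

$$
\frac{2Dc_{j_0}}T\prod_{t<p}\frac{s_{j_{t-1}i_t}k_{i_tj_t}}{T}\,\frac{dx_t}{x_t}.
$$

The integral of $dx_t/x_t$ over its interval in (5) is $\Lambda_{i_tj_t}^+$. Hence the expected number is at most

$$
\frac{2D}T\sum_{p\ge1}\sum_jc_j\big((SQ/T)^{p-1}\mathbf 1\big)_j,
$$

and Lemma 2 gives the result. ∎

Applying this to $Z\oplus Z'$ and using $J\le N(1+I)$, we find a constant $\kappa_1\ge1$, independent of $K$, such that

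$$
\mathsf P\big(\lambda((Z\oplus Z')\otimes K)\ge tN(1+I)\big)\le\kappa_1/t,\qquad t>0. \tag{6}
$$

We now prove the matching lower bound.

**Lemma 5.** *Let $I\to\infty$ and $T=(1-\varepsilon)\rho(SQ)$, where $0<\varepsilon<1$ is fixed. There is $\omega\to\infty$ such that, with high probability, the matrices $\hat M$ and $K$ have a cycle of some length $\ell$ and weight at least $T^\ell$, with all link entries at least $\omega$.*

*Proof.* Note that $N=o(J)$ and that $T$ has the same order as $J$.

*Step 1: shortening the intervals.* Let $\hat r_i$ and $\hat c_j$ be the row and column sums of $K+Q$, and put $\hat\Lambda_{ij}=\log(Nk_{ij}/(\hat r_i\hat c_j))\le\Lambda_{ij}$. Jensen's inequality gives

$$
\sum k_{ij}(\Lambda_{ij}-\hat\Lambda_{ij})\le2N\log(1+J/N)=o(J).
$$

Let $\phi(t)$ be the sum of the $k_{ij}$ with $\hat\Lambda_{ij}\ge t$. Then $\phi\le N$ is non-increasing, and $\int_0^\infty\phi=J-o(J)$.

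Let $L$ be the least integer with $L\ge\sqrt I$ and

$$
\phi(L+1)\ge J\mathrm e^{-L/2}. \tag{7}
$$

By minimality,

$$
\int_0^{L+1}\phi\le(\sqrt I+2)N+J\sum_{l\ge\sqrt I}\mathrm e^{-l/2}=o(J).
$$

Such an $L$ exists for large $n$, since otherwise this estimate would bound the whole integral. Consequently $Q'=(k_{ij}(\hat\Lambda_{ij}-L-1)^+)$ satisfies $Q'\le Q$ and $|Q-Q'|=o(J)$. Put $\omega=\mathrm e^L$ and $\ell=L^2$.

*Step 2: states.* Fix $\delta\in(0,1)$ so small that $\chi=1-\mathrm e^{-\delta}$ satisfies $\chi\mathrm e^{-\delta}/\delta>1-\varepsilon^2$. Let $\Gamma$ be the set of integer powers of $\mathrm e^\delta$. Round each positive $k_{ij}$ down to $\tilde k_{ij}\in\Gamma$. A *state* is a triple $(i,j,x)$ with $k_{ij}>0$, $x\in\Gamma$ and

$$
\omega\hat c_j/k_{ij}\le x\le N/\hat r_i .
$$

This interval has logarithmic length $\hat\Lambda_{ij}-L$. Let $w_{ij}$ be the number of states with the pair $(i,j)$, and call the pair *active* if $w_{ij}>0$. Every pair with $\hat\Lambda_{ij}\ge L+1$ is active, and every active pair satisfies

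$$
\hat r_i\hat c_j\le Nk_{ij}/\omega,\qquad \hat r_i\le N/\omega,\qquad\hat c_j\le N/\omega. \tag{8}
$$

The matrix $R=(\chi\tilde k_{ij}w_{ij})$ satisfies $(\chi\mathrm e^{-\delta}/\delta)Q'\le R\le Q$. By Lemma 2, for large $n$,

$$
g:=\rho(SR)/T\ge1+\varepsilon .
$$

*Step 3: the first moment.* A *ring* is a sequence of states $(i_t,j_t,x_t)$, $t=1,\dots,\ell$, read cyclically, in which $x_1$ is the least value allowed for $(i_1,j_1)$. Assign to its link $(j_t,i_{t+1})$ the *level*

$$
z_t=\frac{Tx_{t+1}}{x_t\tilde k_{i_tj_t}}\ge\frac{T\omega}N\ge\omega
$$

and the *mass* $\chi s_{j_ti_{t+1}}/z_t$. The ring is *open* if the entry of $\hat M$ at each link lies in $[z_t,\mathrm e^\delta z_t)$. An open ring gives the required cycle.

The mass of a ring is the product of the masses of its links, and equals $\prod_t(\chi\tilde k_{i_tj_t}s_{j_ti_{t+1}}/T)$. By Lemma 2 and (7), the total mass of all rings is

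$$
T^{-\ell}\sum_{(i,j)\text{ active}}\chi\tilde k_{ij}\big((SR)^{\ell-1}S\big)_{ji}=\Omega(g^{\ell-1}\omega^{-1/2}).
$$

Call a ring *proper* if, for all $t\ne t'$, the sets $\{i_t,j_t\}$ and $\{i_{t'},j_{t'}\}$ are disjoint and the pair $(i_t,j_{t'})$ is not active.

By Lemma 2, rings with prescribed pairs $(i,j)$ and $(i',j')$ at two given places have total mass at most $D^6g^{\ell-2}R_{ij}R_{i'j'}/T^2$. The row and column sums of $R$ are at most $\hat r_i$ and $\hat c_j$. By (8), the sum of $R_{ij}R_{i'j'}$ over pairs with a common index is therefore at most $4JN/\omega$. The sum over those with $(i,j')$ active is at most $N^2/\omega$. Thus improper rings have total mass $O(\ell^2g^{\ell-2}/\omega)$, and proper rings have total mass

$$
W=\Omega(g^{\ell-1}\omega^{-1/2}).
$$

Let $X$ count the open proper rings. The links of a proper ring are off-diagonal and belong to different unordered pairs, so their entries are independent. By (4),

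$$
\mathsf EX\ge(1-D/\omega)^\ell W=(1-o(1))W.
$$

*Step 4: the second moment.* By domination, pairs of rings without common links contribute at most $W^2$ to $\mathsf EX^2$.

Fix a proper ring $\mathcal R$, and consider the proper rings $\mathcal R'$ that share a link with it. Both can be open only if their levels agree on the common links, because all levels lie in $T\Gamma$. The probability that both are open is then at most the mass of $\mathcal R$ times the product of the masses of the other, *free*, links of $\mathcal R'$. We show that the sum of these products over $\mathcal R'$ is $o(W)$, uniformly in $\mathcal R$.

Since $\mathcal R$ is proper, two common links that are consecutive in $\mathcal R'$ are consecutive in $\mathcal R$. If there are no free links, the pairs of $\mathcal R'$ are therefore a rotation of those of $\mathcal R$. Its values $x_t$ are fixed by the levels and the condition on $x_1$. This case contributes at most $\ell=o(W)$.

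Otherwise the links of $\mathcal R'$ form $b\ge1$ common runs and $b$ free runs. The places and lengths of the common runs in the two rings can be chosen in at most $\ell^{3b}$ ways. A free run of $p$ links leads from a state $(i,j,x)$ with $i$ prescribed to a state $(i^*,j^*,x^*)$ with $j^*$ prescribed. The ring $\mathcal R'$ is determined by choosing $j$, $i^*$, $x^*$ and the $p-1$ inner states in every free run.

The product of the masses along such a run is $x/x^*$ times the product of its $p$ factors $\chi\tilde ks/T$. Replace $x$ by its upper bound $N/\hat r_i$, so that the runs can be summed separately. Use Lemma 2 for the inner states, and sum the geometric series in $1/x^*$. One run then contributes at most

$$
\frac N{\hat r_i}\sum_j\chi k_{ij}\cdot\frac{D^3g^{p-1}}T\cdot\sum_{i^*}\frac{k_{i^*j^*}}{\chi\omega\hat c_{j^*}}\le\frac{D^3Ng^{p-1}}{T\omega}.
$$

The sum over these $\mathcal R'$ is at most

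$$
g^{\ell-1}\sum_{b\ge1}\Big(\frac{D^3\ell^3N}{T\omega}\Big)^b=O(g^{\ell-1}\ell^3/\omega)=o(W).
$$

Hence $\mathsf EX^2\le(1+o(1))W^2$, and $\mathsf P(X>0)\ge(\mathsf EX)^2/\mathsf EX^2\to1$. ∎

**Theorem 6.** *Let $K$ be a non-negative matrix with $I\to\infty$. Then*

$$
\frac{\lambda((uA\oplus vB)\otimes K)}{\kappa\,\rho((u\bar A+v\bar B)Q)}\longrightarrow1
$$

*in probability, uniformly over all $u,v\ge0$ that are not both zero.*

*Proof.* Fix $u$ and $v$. The lower bound follows from Lemma 5 and (3). For the upper bound, the matrix with entries $\max(t_0,(1+\varepsilon)\hat m_{ij})$ bounds $M$ and is $(1+\varepsilon)S$-dominated above a constant. Apply Lemma 4 to it with $T=(1+2\varepsilon)\rho(SQ)$. This is allowed since $T/N\to\infty$, and the resulting probability is $O(N/J)\to0$.

For uniformity, assume $u+v=1$ by homogeneity, and round $u,v$ down and up to multiples of $\varepsilon$. The numerator and denominator are monotone in $(u,v)$. Rounding changes the denominator by a factor within $1\pm2d^2\varepsilon$, and produces finitely many points. ∎

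## 5. Pareto Frontier of the Constrained Problem

We can now state the main result.

**Theorem 7.** *Consider problem (1) with the errors of Section 2.2, and let $I$ and $Q$ be computed from $K=C^*$. Then the following statements hold.*

1. *If $I\to\infty$, then, in probability, $\alpha_0\sim\kappa\rho(\bar AQ)$ and $\beta_0\sim\kappa\rho(\bar BQ)$, and uniformly over the Pareto frontier*
$$
\kappa\,\rho\big((\alpha^{-1}\bar A+\beta^{-1}\bar B)Q\big)\to1 .
$$
2. *$\mathsf P(\mathcal S)\to0$ if and only if $I\to\infty$.*
3. *For order constraints, $\mathsf P(\mathcal S)\to1$ if and only if $I\to0$.*

*Proof.* We divide the argument into four parts.

**Part 1: $I\to\infty$.** At a point of the frontier, the radius in Lemma 1 equals $1$, since otherwise both coordinates could be decreased. Statement 1 thus follows from Theorem 6.

By Lemma 2, $\alpha_0/\beta_0\ge d^{-2}-o(1)$ with high probability. Since $\bar B\ge d^{-2}\bar A$, we have

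$$
\alpha_0^{-1}\bar A+\beta_0^{-1}\bar B\ge(1+d^{-4}-o(1))\,\alpha_0^{-1}\bar A .
$$

By Theorem 6, the radius at $(\alpha_0,\beta_0)$ exceeds $1$ with high probability. Hence $\mathsf P(\mathcal S)\to0$.

**Part 2: if $I$ is bounded, then $\mathsf P(\mathcal S)=\Omega(1)$.** Applied to subsequences, this completes statement 2. We show that one large entry in each matrix can determine the whole frontier.

When $\lambda(Z\otimes K)\le T$, put $F(T)=K\otimes(T^{-1}Z\otimes K)^*$. Its entry $f_{ij}(T)$ is the largest weight of a path from $i$ to $j$ that alternates between $K$ and $T^{-1}Z$ and begins and ends with $K$.

Let $T_0=10\kappa_1N(1+I)$. By (6), we have $\lambda((Z\oplus Z')\otimes K)\le T_0$ with probability at least $0.9$. This event requires $z'_{ji}f_{ij}(T_0)\le T_0$ for all $i,j$. Given $Z$, these inequalities have probability at most $\exp(-|F(T_0)|/T_0)$. Hence the event

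$$
\mathcal G=\{\lambda(Z\otimes K)\le T_0,\ |F(T_0)|\le T_0\}
$$

has probability at least $0.9-\exp(-1)>1/2$.

Put $T=100T_0^2/N=O(N)$ and $F=F(T)$. On $\mathcal G$, we have $K\le F\le K\oplus(T_0/T)F(T_0)$. The entries of $F$ that differ from those of $K$ therefore sum to at most $N/100$. Call a quadruple *good* if $i\ne j$, $i'\ne j'$ and

$$
f_{ij}=k_{ij}>0,\qquad f_{i'j'}=k_{i'j'}>0,\qquad f_{ij'}f_{i'j}\le f_{ij}f_{i'j'}.
$$

Exchanging $j$ and $j'$ shows that the quadruples satisfying the last inequality carry at least half of $\sum f_{ij}f_{i'j'}=|F|^2$. The other conditions remove at most the fraction $2(1/100+n/N)$ of this sum. Since $n=o(N)$ by Lemma 3, on $\mathcal G$ and for large $n$ we have

$$
\sum_{\text{good}}k_{ij}k_{i'j'}\ge N^2/4. \tag{9}
$$

Fix a quadruple with $i\ne j$, $i'\ne j'$ and $k_{ij}k_{i'j'}>0$. Replace $a_{ji}$ and $b_{j'i'}$, together with their reciprocals, by fresh independent copies, and leave $Z$ unchanged. This preserves the law of $(A,B)$. Independently of $Z$, the new values

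$$
\alpha=a_{ji}k_{ij},\qquad\beta=b_{j'i'}k_{i'j'}
$$

are both at least $T$ with probability $\Omega(k_{ij}k_{i'j'}/T^2)$.

Suppose that this happens, that $\mathcal G$ holds, and that the quadruple is good. The two new reciprocal entries are at most $1$. Hence $\alpha^{-1}A\oplus\beta^{-1}B$ is bounded by the maximum of $T^{-1}Z$ and two special entries, $1/k_{ij}$ at $(j,i)$ and $1/k_{i'j'}$ at $(j',i')$.

Consider a cycle with distinct $j_t$. If it uses no special entry, its weight is at most $1$. If it uses one, say the first, its weight is at most $f_{ij}/k_{ij}=1$. If it uses both, its weight is at most $f_{ij'}f_{i'j}/(k_{ij}k_{i'j'})\le1$. So $(\alpha,\beta)$ is attainable. Cycles of length one give $\alpha\le\alpha_0$ and $\beta\le\beta_0$, and thus the frontier is the single point $(a_{ji}k_{ij},b_{j'i'}k_{i'j'})$.

For different quadruples, these points are almost surely different. We may therefore add the probabilities, and (9) gives $\mathsf P(\mathcal S)=\Omega(N^2/T^2)=\Omega(1)$.

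**Part 3: order constraints with $I\to0$.** Take $K_0$ and $K_1$ from Lemma 3. Since $N_1(1+I_1)=o(N)$, we can choose $\tau\to\infty$ with $\tau N_1(1+I_1)\le N$. By Lemma 3, the matrix $K'=K_0+\tau K_1$ has $N'(1+I')=O(N)$. By (2) and (6), with high probability,

$$
\lambda((A\oplus B)\otimes K')\le\tau^{1/4}N. \tag{10}
$$

Let $\alpha$ and $\beta$ be the maxima of $a_{ji}$ and $b_{ji}$ over the pairs $(i,j)$ of the rectangle. The rectangle contains $\Omega(N)$ pairs of $K$ with independent random entries, and $o(N)$ pairs outside $K$. If $\varepsilon_n\to0$ slowly enough, then with high probability the maximum over the former exceeds $\varepsilon_nN$ and the maximum over the latter does not. Thus, with high probability, $\alpha,\beta\ge\tau^{-1/4}N$ and both maxima occur at pairs of $K$. In particular, $\alpha\le\alpha_0$ and $\beta\le\beta_0$.

It remains to show that $(\alpha,\beta)$ is attainable. Since $K\le K_0+K_1$, we examine the cycles of $\alpha^{-1}A\oplus\beta^{-1}B$ and $K_0+K_1$. If a cycle has two pairs $(i,j)$ and $(i',j')$ in the rectangle, replacing them by $(i,j')$ and $(i',j)$ splits it into two cycles and preserves the product of weights. So we need only consider cycles with at most one pair in the rectangle.

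If such a cycle has no pair of $K_1$, its weight is at most $1$ by the choice of $\alpha$ and $\beta$. If it has $p\ge1$ pairs of $K_1$, its length is $\ell\le2p$. By (10), its weight is at most

$$
(\tau^{1/4}N)^\ell\,\tau^{-p}\,(\tau^{-1/4}N)^{-\ell}=\tau^{\ell/2-p}\le1.
$$

Hence $\mathsf P(\mathcal S)\to1$.

**Part 4: order constraints with $I\not\to0$.** By Part 1, we may pass to a subsequence on which $I$ has a finite positive limit. Put

$$
M=A\oplus B,\qquad\nu=\lambda(M\otimes K),\qquad\nu_1=\max\{m_{ji}:k_{ij}=1\}\ge1.
$$

We first show that

$$
1-\mathsf P(\mathcal S)=\Omega\big(\mathsf P(\nu>\nu_1)\big). \tag{11}
$$

Suppose $\nu>\nu_1$. A cycle with distinct $j_t$ that attains $\nu$ has at least two links. None is diagonal, since transitivity would allow us to delete it and increase the geometric mean. The off-diagonal variables $\log m_{ij}$ have a joint density, so almost surely all these cycles have the same set of links. On $\mathcal S$, we have $\nu=\max(\alpha_0,\beta_0)$, and the entries of $M$ at these links must all come from the same matrix.

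Now condition on $M$. For each $i<j$, this determines the set $\{a_{ij},b_{ij}\}=\{m_{ij},1/m_{ji}\}$. The assignments of its two values to $A$ and $B$ are independent for different pairs. By the Lipschitz assumption and the bounds on $\bar A,\bar B$, each assignment has probability $\Omega(1)$. Two given links therefore come from different matrices with probability $\Omega(1)$, and with probability one if they are opposite positions. This proves (11).

It remains to show that $\mathsf P(\nu>\nu_1)=\Omega(1)$ on a further subsequence. There are two cases.

*Case $\Delta=o(N^2)$.* Lemma 3 gives $K_1\le K$ with $N_1=o(N)$ and $N_1I_1=\Omega(N)$, so $I_1\to\infty$. By Theorem 6 for $K_1$, there is a constant $\varepsilon>0$ such that $\nu>\varepsilon N$ with high probability. By (2),

$$
\mathsf P(\nu_1\le\varepsilon N)\ge(1-\kappa_0/(\varepsilon N))^N=\Omega(1),
$$

as required.

*Case $\Delta=\Omega(N^2)$.* For $\Theta>1$, at most $N/\Theta$ pairs have $r_ic_j>\Theta N$, and at most $J/\log\Theta$ pairs of $K$ have $r_ic_j<N/\Theta$. Recall that $J=O(N)$ and $n=o(N)$. For a large constant $\Theta$, there are thus $\Omega(N^2)$ quadruples counted by $\Delta$ with

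$$
i\ne j,\qquad i'\ne j',\qquad r_ic_j,\ r_{i'}c_{j'}\in[N/\Theta,\Theta N].
$$

Each gives a cycle with the links $e=(j,i')$ and $e'=(j',i)$. Call $e'$ a *partner* of $e$. The position $e$ does not occur in the definition of $\nu_1$, and so is off-diagonal. No partner equals $e$ or its opposite $\bar e$.

The formula $\pi(j,i)=r_ic_j/N^2$ defines a probability distribution on positions, and partners satisfy

$$
(\Theta N)^{-2}\le\pi(e)\pi(e')\le(\Theta/N)^2.
$$

The couples $(e,e')$ thus have product measure $\Omega(1)$. Transitivity gives $r_ic_i\le N$, so the diagonal has measure at most $n/N\to0$. Hence there is a set $E$ of positions with $\pi(E)=\Omega(1)$ such that the off-diagonal partners of each $e\in E$ have measure $\Omega(1)$.

For $e\in E$ and a constant $\Theta'\ge1$, let $\mathcal G_e$ be the event that both of the following hold:

- some partner $e'$ has $m_{e'}\ge1/\pi(e')$;
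- all entries in the definition of $\nu_1$, except possibly $m_{\bar e}$, are at most $\Theta'N$.

The first condition has probability $\Omega(1)$, because $\mathsf P(m_{e'}\ge1/\pi(e'))=\Omega(\pi(e'))$ off the diagonal and different unordered pairs are independent. The second fails with probability at most $\kappa_0/\Theta'$. So $\mathsf P(\mathcal G_e)=\Omega(1)$ for a large constant $\Theta'$.

The event $\mathcal H_e=\{a_e\ge2(\Theta\Theta')^2/\pi(e),\ b_e\ge1\}$ is independent of $\mathcal G_e$ and has probability of order $\pi(e)$. It implies $m_{\bar e}\le1$. On $\mathcal G_e\cap\mathcal H_e$, we therefore have

$$
\nu^2\ge m_em_{e'}\ge2(\Theta'N)^2>\nu_1^2.
$$

Let $Y$ count the $e\in E$ for which both events occur. Then $\mathsf EY=\Omega(1)$. Any two different events $\mathcal H_e$ are independent or disjoint, so $\mathsf EY^2=O(1)$. Thus $\mathsf P(Y>0)=\Omega(1)$, which completes the proof. ∎

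If both criteria measure the same preferences, the limit equation takes a simple form.

**Corollary 8.** *Let $\bar A=\bar B$ and $I\to\infty$. Then, in probability and uniformly over the Pareto frontier,*

$$
\frac{\alpha_0}\alpha+\frac{\beta_0}\beta\to1 .
$$

*If all entries of $\bar A$ equal $1$, then $\alpha_0\sim\beta_0\sim\kappa NI$.*

*Proof.* The Perron root in statement 1 equals $(\alpha^{-1}+\beta^{-1})\rho(\bar AQ)$. For the matrix of ones, $\rho(\bar AQ)=J\sim NI$. ∎

## 6. Application to Order Constraints

We now evaluate $I$ for several systems of constraints. They include the two uses proposed in [10]: a preliminary division into groups, and a partly known order.

**Example 1 (no constraints).** Here $K$ is the identity matrix, $I=\log n$ and $Q=(\log n)K$. With high probability the frontier is a curve, and its limit equation is

$$
\kappa\log n\cdot\rho(\alpha^{-1}\bar A+\beta^{-1}\bar B)=1.
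$$

In particular, $\lambda(A)\sim\kappa\rho(\bar A)\log n$. The log-Chebyshev error of the observed matrix is thus governed by Saaty's eigenvalue of the error-free matrix.

**Example 2 (a shortlist).** Require each of $g\le n/2$ chosen alternatives to be rated at least as high as each of the remaining $n-g$. Then $N=(g+1)(n-g+1)-1$, and direct summation gives

$$
NI=g\log(g+1)+(n-g)\log(n-g+1)-N\log(1+1/N)\sim n\log n.
$$

So $I$ has order $(\log n)/(g+1)$. The frontier is a curve with high probability exactly when $g=o(\log n)$. It is a point with high probability exactly when $g/\log n\to\infty$. For $g>n/2$, the same holds with $n-g$ in place of $g$.

**Example 3 (finer classifications).** For two ordered groups of equal size, $I\to0$. For three such groups, $I\to\log3-\frac43\log2\approx0.174$. For a complete ranking, $I\to1-\log2\approx0.307$. In the last two cases, both forms of the frontier have probability bounded away from zero. Refining two groups into a complete ranking can therefore bring back a conflict that the groups had removed.

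**Example 4 (partial orders).** For $g$ disjoint chains of equal length, $I\ge\log g$. The criteria conflict with high probability if $g\to\infty$, however slowly, although the number of comparable pairs has order $n^2/g$. By Example 2, a suitable order with only about $n\log^2n$ comparable pairs reconciles them.

For the $n=2^p$ subsets of $p$ features, ordered by inclusion, $N=3^p$ and $I=p(\log3-\frac43\log2)$. If the alternatives are truly equal, Corollary 8 gives

$$
\alpha_0\sim\kappa\big(\log3-\tfrac43\log2\big)\,p\,3^p .
$$

## 7. Conclusions

We have determined when each of the two forms of the Pareto frontier is typical for errors with a power tail. The deciding quantity is the mutual information of the constraints. When it diverges, the criteria conflict, and the frontier follows an explicit Perron equation. For order constraints, the criteria agree with high probability exactly when it tends to zero. Neither condition depends on the error-free matrices.

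The results have three limitations. They are asymptotic and give no useful error estimate for a handful of alternatives. They do not cover lognormal or bounded errors. The criterion for $\mathsf P(\mathcal S)\to1$ is proved only for order constraints.

Further work could address lighter tails, and the limiting probability of a single point in intermediate cases such as a complete ranking.
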